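\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\HB}{\mathrm{HB}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bW}{\mathbf W}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{The Logarithmic Cost of a Fixed Quadratic Penalty\\ under Strong Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
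\maketitle

\begin{abstract}
Under a strong growth condition on the Lagrangian, Yang and Wang report that a stochastic trust-region method finds an $\eps$-stationary point of the quadratic penalty function with parameter $\mu=1/\eps$ in $O(\eps^{-4}\log(1/\eps))$ oracle calls. We determine how far this bound can be improved by algorithms that observe sampled objective values, constraint values, and sampled gradients of this one penalty function. The exponent can be halved, but the logarithm cannot then be removed. For smooth problems with a feasible starting point, whose constraint Jacobian has singular values in a fixed interval $[\sigma,\kappa\sigma]$ with $\sigma>0$ and $\kappa>1$ near the feasible set, the dimension-free complexity is $\Theta(\eps^{-2}\log(1/\eps))$ as $\eps\to0$. The lower bound holds for all randomized algorithms, even with affine constraints and no noise. The upper bound allows nonlinear constraints and noise, and uses known problem constants. For affine constraints the two bounds agree up to an absolute factor. We also give, for every growth constant $\tau>1$, a four-dimensional example on which Cauchy steps along single, freshly sampled gradients need $\Omega(\eps^{-3})$ iterations under every radius rule.
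\end{abstract}

\section{Introduction}

Many learning problems ask for the minimization of an average loss subject to equations on the parameters:
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x)\qquad\text{s.t.}\quad c(x)=0,
\end{equation}
where $c:\R^d\to\R^m$ has Jacobian $J$. The simplest treatment is to add the squared violation to the loss,
\[
\phi(x)=f(x)+\frac\mu2\|c(x)\|^2,\qquad \phi_i(x)=f_i(x)+\frac\mu2\|c(x)\|^2,
\]
and to pass the result to an unconstrained optimizer. Under a constraint qualification and with $\mu=1/\eps$, a point satisfying $\|\nabla\phi(x)\|\le\eps$ is an $O(\eps)$-approximate KKT point of \eqref{eq:problem}.

Yang and Wang \cite{YW} study this approach for over-parameterized models, where a strong growth condition makes the gradient noise vanish at stationary points. They report complexities of $O(\eps^{-2}\log(1/\eps))$ without constraints and $O(\eps^{-4}\log(1/\eps))$ with constraints. The difference could come from the analysis, from the Cauchy steps taken by their method, or from the penalty reformulation itself. The last possibility is a question about information. The vector $\nabla\phi=\nabla f+\mu J^\top c$ is a sum of two terms, and the optimizer sees only the sum.

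We show that this loss of information has a cost, and that the cost is one logarithm. Let $L$ be the smoothness constant of the $f_i$, let $D$ bound the initial objective gap, and let $[\sigma,\kappa\sigma]$, with $\kappa>1$, contain the singular values of $J$ near the feasible set. Put
\[
\gamma=\log\frac{\kappa+1}{\kappa-1},
\]
so that $1/\gamma\sim\kappa/2$ for large $\kappa$. For $\mu=1/\eps$, a feasible starting point, and sufficiently small $\eps$, we obtain the following results.
\begin{itemize}
\item Every randomized algorithm that observes only $f_i(x)$, $c(x)$ and $\nabla\phi_i(x)$ needs
\[
\Omega\Big(\frac{LD}{\gamma\,\eps^2}\log\frac1\eps\Big)
\]
calls on some high-dimensional problem with affine constraints and no noise (Theorem~\ref{thm:lower}). On such problems $O(\eps^{-2})$ calls suffice when $\nabla f$ and $J^\top c$ are available separately \cite{ZL}. Hence no choice of unconstrained solver makes the fixed penalty as efficient as an augmented Lagrangian method.

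\item Under strong growth, a trust-region method with the same oracle and known problem constants attains this bound with $L$ replaced by $L+16L_c\sqrt{LD}/\sigma$, where $L_c$ is the Lipschitz constant of $J$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}). The order in $\eps$ is therefore exact. For affine constraints the complexity is determined up to an absolute factor.

\item For every growth constant $\tau>1$, the single-sample Cauchy steps of \cite{YW} need $\Omega(\eps^{-3})$ iterations on a problem in $\R^4$, however the radii and acceptance tests are chosen (Theorem~\ref{thm:cauchy}). Reaching the optimal order requires a different step.
\end{itemize}

\section{Literature review}

Strong growth was used by Schmidt and Le Roux \cite{SL} and by Vaswani, Bach and Schmidt \cite{VBS} to obtain full-gradient rates for stochastic gradient descent. We use the Lagrangian version in \cite[Assumption 8]{YW}. The headline bound of \cite{YW} is $O(\eps^{-4}\log(1/\eps))$, although the rate displayed in their Theorem 4.11 would read $O(\eps^{-3}\log(1/\eps))$ from a feasible start. Our proofs do not rely on their results.

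For deterministic quadratic penalty methods, Kong, Melo and Monteiro \cite{KMM} proved an $O(\eps^{-3})$ bound with affine constraints. Lin, Ma and Xu \cite{LMX} obtained $\tO(\eps^{-5/2})$ for convex constraints and $\tO(\eps^{-3})$ for regular nonconvex ones. Goyens and Grapiglia \cite{GG} obtained $O(\eps^{-3})$ assuming regularity only near the feasible set. El Bourkhissi and Necoara \cite{EN} proved an $O(\eps^{-5/2})$ iteration bound for a method that solves linear systems involving $J$. Our upper bound has a smaller exponent than these in the smooth, regular, equality-constrained setting. Methods with separate access to the derivatives of $f$ and $c$ already reach $O(\eps^{-2})$. Examples include the smoothed proximal augmented Lagrangian method for affine constraints \cite{ZL} and a method based on Fletcher's augmented Lagrangian \cite{GEB}.

Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved the unconstrained lower bound $\Omega(LD\eps^{-2})$. For affine constraints and linear-span methods, the bound $\Omega(\kappa LD\eps^{-2})$ is due to Sun and Hong \cite{SH}; see Liu, Lin and Xu \cite{LLX} for extensions. These bounds allow separate products with $J$ and $J^\top$, and for that oracle \cite{ZL} rules out an additional factor $\log(1/\eps)$. We know of no earlier nonconvex oracle lower bound under a constraint qualification that grows with $\mu$.

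The closest earlier work is that of Kelner et al.\ \cite{KMSSVY} on sums of non-interacting strongly convex functions at different scales. Using quadratics and polynomial approximation, they show that deterministic methods must pay the logarithm of the gap between scales. They attain this cost by alternating long and short steps, and they show that exact line search can be slow. Our upper bound adapts their principle to noisy, nonconvex problems in which the two scales interact and the stiff subspace moves. Our lower bound needs a different construction, because the logarithm has to be paid again at each of $\Theta(\eps^{-2})$ stages of a nonconvex problem.

Several parts of that construction are borrowed. The nonconvex links are a variant of those in \cite{CDHS}, and slow quadratic pieces were inserted between such links in \cite{LTZJ}. The treatment of randomized algorithms follows the reduction from adaptive queries to Krylov spaces of Chewi et al.\ \cite{CDLLN}. A nonconvex version of that reduction appears in \cite{ZWZ}, and padding with copies of a quadratic appears in \cite[Lemma C.2]{Saddle}. The new ingredient is Lemma~\ref{lem:mask}, in which the penalty term conceals a coupling in the objective for a logarithmic number of steps.

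\section{Problem Statement and Algorithm}

We first specify what an algorithm may observe. We then describe the Cauchy-step methods and the method that attains the optimal order. Unless stated otherwise, $\mu=1/\eps$.

\subsection{The Penalty Oracle}

\begin{definition}\label{def:oracle}
Given an index $i$ and a point $x$, the \emph{penalty oracle} returns $\big(f_i(x),c(x),\nabla\phi_i(x)\big)$. An \emph{algorithm} chooses each query as a measurable function of a random seed and the earlier answers. It may know the dimensions, $\mu$, and all constants in the assumptions. Its output counts as its last query. A point $x$ is \emph{$\eps$-stationary} if $\|\nabla\phi(x)\|\le\eps$.
\end{definition}

Queries need not lie in the span of earlier gradients. The definition covers momentum, nonlinear conjugate gradient, quasi-Newton and coordinatewise adaptive methods applied to $\phi$.

\subsection{Cauchy-Step Methods}

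A \emph{Cauchy-step method} draws independent uniform indices $i_k$ and sets
\begin{equation}\label{eq:cauchy}
x_{k+1}=x_k-a_kg_k,\qquad g_k=\nabla\phi_{i_k}(x_k),\qquad
0\le a_k\le\frac{2\|g_k\|^2}{\|g_k\|^2+\mu\|J(x_k)g_k\|^2},
\end{equation}
with $a_k=0$ if $g_k=0$. The number $a_k$ may depend on $i_0,\dots,i_k$, on a random seed, and on the entire problem. Condition \eqref{eq:cauchy} says that the step does not increase the quadratic model with Hessian $I+\mu J^\top J$.

Algorithm 2 of \cite{YW}, with the closed-form step analyzed there, satisfies \eqref{eq:cauchy} for every choice of radii and acceptance tests. When $c$ is affine, we have $Jg_k=c(x_k+g_k)-c(x_k)$. That algorithm then also fits Definition~\ref{def:oracle}, with three calls per iteration.

\subsection{A Trust-Region Method with Filtered Steps}

At a point $x$, let $P$ be the orthogonal projector onto $\ker J(x)$. For a constant $\bar L>0$, define
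\[
B=\mu J(x)^\top J(x),\qquad H=\bar LP+B,\qquad \|p\|_H^2=p^\top Hp,\qquad \|g\|_*^2=g^\top H^{-1}g .
\]
Then $H^{-1}=P/\bar L+B^+$, where $B^+$ is the pseudoinverse. We want to minimize $g^\top p$ over the trust region $\|p\|_H\le\Delta$, which requires $H^{-1}g$. The oracle does not supply $B$, so we replace its products by the differences
\[
\widetilde B(v)=\frac{\|v\|}{\eps}\Big[\nabla\phi_1\Big(x+\eps\frac{v}{\|v\|}\Big)-\nabla\phi_1(x)\Big],\qquad \widetilde B(0)=0 .
\]
Let $\HB_x(v,g)$ be the vector $w^N$ produced by the heavy-ball recursion \cite{Polyak}
\begin{equation}\label{eq:hb}
w^{-1}=w^0=v,\qquad w^{j+1}=w^j-\eta\big(\widetilde B(w^j)-g\big)+q^2(w^j-w^{j-1}).
\end{equation}
For suitable $\eta,q,N$, this vector is close to $Pv+B^+g$. Algorithm~\ref{alg} applies the recursion twice to approximate $H^{-1}g$. It uses a fixed radius and no acceptance test, and it takes a short gradient step when the constraint violation is large.

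\begin{algorithm}[h]
\caption{Penalty Trust-Region Method with Filtered Steps}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $\eps$, constants $\Gamma,\bar L,\Delta,\eta,q$, and integers $b,N,K$.
\FOR{$k=0,\dots,K-1$}
\STATE Let $g_k$ be the average of $\nabla\phi_i(x_k)$ over $b$ independent uniform indices.
\IF{$g_k=0$}
\STATE $p_k=0$.
\ELSIF{$\|c(x_k)\|>\Gamma\eps$}
\STATE $p_k=-\eps^{3/2}g_k/\|g_k\|$.
\ELSE
\STATE $v_k=\HB_{x_k}(g_k/\bar L,0)$, \ $w_k=\HB_{x_k}(v_k,g_k)$, \ $p_k=-\Delta\,w_k/(g_k^\top w_k)^{1/2}$.
\ENDIF
\STATE $x_{k+1}=x_k+p_k$.
\ENDFOR
\STATE Draw $\hat k$ uniformly from $\{0,\dots,K-1\}$ and return $\hat x=x_{\hat k}-\HB_{x_{\hat k}}(0,g_{\hat k})$.
\end{algorithmic}
\end{algorithm}

\section{Global Complexity Analysis}

We prove the lower bound first, then analyze Algorithm~\ref{alg}, and finally treat Cauchy steps. Auxiliary notation is local to each subsection. All three parts use the following assumptions.

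\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $J$ is $L_c$-Lipschitz in the operator norm. The starting point satisfies $c(x_0)=0$ and $f(x_0)-f_*\le D$, where $f_*=\inf_{\R^d}f$.
\end{assumption}

\begin{assumption}\label{as:licq}
There are $\bar c,\sigma>0$ and $\kappa>1$ such that, whenever $\|c(x)\|\le\bar c$, the matrix $J(x)$ has full row rank and its singular values lie in $[\sigma,\kappa\sigma]$.
\end{assumption}

\begin{assumption}\label{as:sgc}
There is $\tau\ge1$ such that, for all $x\in\R^d$ and $\lambda\in\R^m$,
\[
\E_i\|\nabla f_i(x)+J(x)^\top\lambda\|^2\le\tau\|\nabla f(x)+J(x)^\top\lambda\|^2 .
\]
\end{assumption}

Compared with \cite{YW}, we require a feasible start and impose the constraint qualification near the feasible set, not only on it. We assume that $f$ is bounded below instead of assuming bounded iterates. Expanding the square and minimizing over $\lambda$ shows that Assumption~\ref{as:sgc} is equivalent to
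\begin{equation}\label{eq:var}
\E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le(\tau-1)\|P\nabla f(x)\|^2=(\tau-1)\|P\nabla\phi(x)\|^2 .
\end{equation}

\subsection{Lower Bound for the Penalty Oracle}

In this subsection $\mu$ and $\eps$ are independent parameters. The hard problem is a chain of blocks. Each block has two free coordinates $u,v$, coupled by the term $\frac12(u-v)^2$, and a vector $y$ constrained to be zero. A block is entered along a direction $\ba$ and left along a direction $\bb$. If these were the $u$-axis and the $v$-axis, one gradient would lead from the first to the second. The next lemma tilts them into the $y$-space so that the penalty cancels the coupling for many steps.

\begin{lemma}\label{lem:mask}
Let $M>2$ and $N=\lfloor\log M/(2\gamma)\rfloor$. There are distinct $\omega_0,\dots,\omega_N\in[M,\kappa^2M]$ and vectors $a',b'\in\R^{N+1}$ of norm at most $1$ such that
\[
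W=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\oplus\Lambda,\qquad
\Lambda=\operatorname{diag}(\omega_0,\dots,\omega_N),\qquad
\ba=(1,0,a'),\quad \bb=(0,1,b')
\]
satisfy $\bb^\top W^j\ba=0$ for $j=0,\dots,N$.
\end{lemma}

\begin{proof}
If $N=0$, take $\omega_0=M$ and $a'=b'=0$. Otherwise let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$, and set
\[
\pi(\omega)=\mathsf T_N\Big(\frac{(\kappa^2+1)M-2\omega}{(\kappa^2-1)M}\Big).
\]
Let $M=\omega_0<\dots<\omega_N=\kappa^2M$ be its alternation points, so that $\pi(\omega_j)=(-1)^j$. Let $\ell_j$ be the Lagrange basis for these nodes. Then $\pi=\sum_j(-1)^j\ell_j$, and
\[
(-1)^j\ell_j(\omega)=\prod_{i\ne j}\frac{\omega_i-\omega}{|\omega_i-\omega_j|}
\]
is decreasing for $\omega<M$. Hence $r_j=\frac12(\ell_j(0)-\ell_j(2))$ has sign $(-1)^j$.

We have $\cosh\gamma=\frac{\kappa^2+1}{\kappa^2-1}$, $\sinh\gamma=\frac{2\kappa}{\kappa^2-1}$ and $1/\kappa\le\gamma$. Since $\pi$ is convex on $(-\infty,M]$,
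\[
\sum_j|r_j|=\frac{\pi(0)-\pi(2)}2\le|\pi'(0)|
=\frac{N\sinh(N\gamma)}{\kappa M}\le\frac{N\gamma\sinh(N\gamma)}{M}\le\frac{e^{2N\gamma}}M\le1 .
\]
Thus the vectors with entries $a'_j=|r_j|^{1/2}$ and $b'_j=-\operatorname{sign}(r_j)|r_j|^{1/2}$ have norm at most $1$.

The $2\times2$ block of $W$ has eigenvalues $0$ and $2$, with eigenvectors $(1,1)$ and $(1,-1)$. For every polynomial $p$ of degree at most $N$, Lagrange interpolation therefore gives
\[
\bb^\top p(W)\ba=\frac{p(0)-p(2)}2-\sum_jr_jp(\omega_j)=0. \qedhere
\]
\end{proof}

We now join $T\ge1$ blocks into a chain. We also add $T'-T$ unlinked blocks, whose purpose is to make random queries uninformative. The integer $T'\ge T$ is chosen below. Write
\[
z=(u_t,v_t,y_t)_{t=1}^{T'}\in\R^d,\qquad d=(N+3)T',\qquad \bW=W\oplus\dots\oplus W .
\]
Let $\ba_t,\bb_t$ be the copies of $\ba,\bb$ in block $t$. Put $U_t=\ba_t^\top z$, $V_t=\bb_t^\top z$ and $V_0=1$.

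Fix two smooth nondecreasing functions. The function $\Psi$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. The function $\Theta\ge0$ has compactly supported derivative and satisfies $\Theta'\ge9$ on $[-2,6]$. Define
\begin{gather*}
h(z)=\sum_{t=1}^T\Psi(V_{t-1})\Theta(U_t),\qquad \chi(z)=1-\Psi\Big(\frac{\|z\|}{2R}\Big),\\
F(z)=\frac12\|z\|^2+\frac12\sum_{t=1}^{T'}(u_t-v_t)^2-\chi(z)h(z),\\
\Phi(z)=F(z)+\frac12\sum_{t=1}^{T'}y_t^\top\Lambda y_t=\frac12z^\top(I+\bW)z-\chi(z)h(z).
\end{gather*}
After scaling, $F$ will be the objective and $\Phi$ the penalty function. Note that
\begin{equation}\label{eq:gradh}
\nabla h=\sum_{t=1}^T(\alpha_t\ba_t+\beta_t\bb_t),\qquad
\alpha_t=\Psi(V_{t-1})\Theta'(U_t),\qquad \beta_t=\Psi'(V_t)\Theta(U_{t+1}),
\end{equation}
except that $\beta_T=0$.

The vectors $\ba_t,\bb_t$ are mutually orthogonal and have norm at most $\sqrt2$. Each $U_t$ and $V_t$ occurs in at most one summand of $h$. Hence there is an absolute constant $C_1\ge3$ such that
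\begin{gather*}
0\le\alpha_t,\beta_t\le C_1,\qquad 0\le h\le C_1T,\qquad \|\nabla h\|\le C_1\sqrt T,\qquad \|\nabla^2h\|\le C_1,\\
\|\nabla\chi\|\le C_1/R,\qquad\|\nabla^2\chi\|\le C_1/R^2 .
\end{gather*}
Set $R=3C_1\sqrt T$ and $L_0=3+2C_1$. The product rule gives $\|\nabla^2(\chi h)\|\le2C_1$, and we obtain
\begin{equation}\label{eq:Fbounds}
\|\nabla(\chi h)\|\le R/2,\qquad \|\nabla^2F\|\le L_0,\qquad F(0)-\inf F\le C_1T .
\end{equation}

The next lemma shows that an approximate solution must reach the end of the chain. Let $P_0$ be the projector onto the coordinates $(u_t,v_t)_t$.

\begin{lemma}\label{lem:end}
Let $M\ge L_0$. Suppose that either
\begin{itemize}
\item[(a)] $\|\nabla\Phi(z)\|\le1$, or
\item[(b)] $\|P_0\nabla F(z)\|\le1$ and $\|(I-P_0)z\|\le1$.
\end{itemize}
Then $\|z\|<R$ and $V_T\ge1$.
\end{lemma}

\begin{proof}
The matrix $\bW$ is positive semidefinite and commutes with $P_0$, and $P_0\nabla F=P_0\nabla\Phi$. By \eqref{eq:Fbounds}, case (a) gives $\|z\|\le1+R/2$ and case (b) gives $\|P_0z\|\le1+R/2$. In both cases $\|z\|\le2+R/2<R$, so $\chi=1$ near $z$.

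In case (a), the identity $(I+\Lambda)y_t=\nabla_{y_t}\Phi+\alpha_ta'+\beta_tb'$ yields $\|y_t\|\le(1+2C_1)/M\le1$ for $t\le T$. So in both cases, for $t\le T$,
\[
|U_t-u_t|\le1,\quad |V_t-v_t|\le1,\quad |2u_t-v_t-\alpha_t|\le1,\quad |2v_t-u_t-\beta_t|\le1 .
\]
Since $\alpha_t,\beta_t\ge0$, the last two inequalities imply
\[
-1\le u_t\le2v_t+1,\qquad 3v_t\ge\alpha_t-3 .
\]
Suppose that $V_{t-1}\ge1$ and $V_t<1$. Then $v_t<2$, so $u_t\in[-1,5]$ and $U_t\in[-2,6]$. This gives $\alpha_t\ge9$ and hence $v_t\ge2$, a contradiction. Since $V_0=1$, induction gives $V_T\ge1$.
\end{proof}

We next bound the speed at which gradients move along the chain. Let $K=T(N+1)$. For $k=(t-1)(N+1)+j$ with $1\le t\le T$ and $0\le j\le N$, set
\[
\mathcal E_k=(\text{blocks }1,\dots,t-1)\oplus\spn\{\ba_t,\bW\ba_t,\dots,\bW^j\ba_t\}.
\]
Let $\mathcal E_K$ be the sum of the first $T$ blocks, and let $\Pi$ be the projector onto it. These spaces increase with $k$ and satisfy $\bW\mathcal E_k\subset\mathcal E_{k+1}$. By Lemma~\ref{lem:mask}, $\bb_{t'}\perp\mathcal E_k$ for all $t'\ge t$.

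\begin{lemma}\label{lem:progress}
Let $\mathcal K$ be a $\bW$-invariant subspace such that
\begin{equation}\label{eq:angle}
\|\Pi w\|\le\frac{\|w\|}{12R}\qquad\text{for all }w\in\mathcal K .
\end{equation}
If $k<K$ and $z\in\mathcal E_k+\mathcal K$, then $\nabla\Phi(z)\in\mathcal E_{k+1}+\mathcal K$, and either $\|z\|\ge2R$ or $V_T<\frac12$.
\end{lemma}

\begin{proof}
We have $\nabla\Phi=z+\bW z-h\nabla\chi-\chi\nabla h$, and $\nabla\chi(z)$ is a multiple of $z$. The first three terms therefore lie in $\mathcal E_{k+1}+\mathcal K$. If $\|z\|\ge2R$, the last term vanishes.

Otherwise write $z=e+w$ with $e\in\mathcal E_k$ and $w\in\mathcal K$. Since $(I-\Pi)w=(I-\Pi)z$, we have $\|w\|\le\frac12\|w\|+\|z\|$, so $\|w\|\le4R$. Let $t$ be the block index in the definition of $\mathcal E_k$. For $t\le t'\le T$,
\[
|V_{t'}|=|\bb_{t'}^\top\Pi w|\le\frac{\sqrt2}3<\frac12 .
\]
Thus $\beta_{t'}=0$ for $t'\ge t$ and $\alpha_{t'}=0$ for $t'>t$. By \eqref{eq:gradh}, $\nabla h(z)\in\mathcal E_k$.
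\end{proof}

We now scale and rotate. Put $s=L_0\eps/L$ and $M=L_0\mu\sigma^2/L$. For an orthogonal matrix $Q$, write $z=Q^\top x/s$ and define a problem with $n=1$ and $x_0=0$ by
\begin{equation}\label{eq:instance}
f(x)=s\eps F(z),\qquad c(x)=\sqrt{s\eps/\mu}\,\big(\Lambda^{1/2}y_t\big)_{t=1}^{T'} .
\end{equation}
Then $\phi(x)=s\eps\Phi(z)$ and $\nabla\phi(x)=\eps Q\nabla\Phi(z)$. The whole answer of the oracle, including $f(x)$ and $c(x)$, is determined by the two vectors $z$ and $Q\nabla\Phi(z)$.

\begin{lemma}\label{lem:simulate}
Fix a deterministic algorithm and let $d\ge2K$. One can couple a Haar-distributed $Q$ with a sequence $\xi_0,\dots,\xi_{K-1}$ of independent standard Gaussian vectors so that the queries $x_k=sQz_k$ on problem \eqref{eq:instance} satisfy, almost surely,
\[
z_k\in\spn\{\xi_0,\dots,\xi_k,\nabla\Phi(z_0),\dots,\nabla\Phi(z_{k-1})\},\qquad 0\le k<K .
\]
\end{lemma}

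\begin{proof}
We use the following consequence of the invariance of Haar measure. Suppose that $Q$ is uniform among the orthogonal matrices with a prescribed restriction to a subspace $Z$, and let $x'\perp QZ$ be fixed. Then $Q^\top x'$ is uniform on the sphere of radius $\|x'\|$ in $Z^\perp$. Given its value, $Q$ is uniform among the matrices with the resulting restriction to $Z+\R Q^\top x'$. The same holds with $Q$ and $Q^\top$ exchanged.

We may therefore sample $Q$ progressively. Before query $k$, its restriction to
\[
Z_k=\spn\{z_j,\nabla\Phi(z_j):j<k\}
\]
has been sampled. This determines the earlier answers and hence $x_k$. Write $x_k=Qp+x'$ with $p\in Z_k$ and $x'\perp QZ_k$. Draw a fresh Gaussian vector $\xi_k$, and let $Q^\top x'$ be its projection onto $Z_k^\perp$, rescaled to length $\|x'\|$. This vector has the required conditional law, and $z_k\in Z_k+\R\xi_k$.

Next, use independent randomness to sample the image under $Q$ of the component of $\nabla\Phi(z_k)$ orthogonal to $Z_k+\R z_k$. After $K$ rounds, complete $Q$ uniformly. The claimed inclusion follows by induction.
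\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $L,D,\sigma,\mu,\eps>0$, $\kappa>1$ and $\delta\in(0,1)$ satisfy $LD\ge C_0\eps^2$ and $\mu\sigma^2\ge L$. For every randomized algorithm using the penalty oracle, there is a problem with $n=1$ and affine $c$, in a dimension depending on these parameters, that satisfies Assumptions~\ref{as:smooth}--\ref{as:sgc} and on which the following holds with probability at least $1-\delta$. None of the first
\[
\frac{LD}{6C_0\eps^2}\Big(1+\frac1\gamma\log\frac{\mu\sigma^2}L\Big)
\]
queries is $\eps$-stationary, and none satisfies the approximate KKT conditions
\begin{equation}\label{eq:kkt}
\min_\lambda\|\nabla f(x)+J^\top\lambda\|\le\eps,\qquad\|c(x)\|\le\sigma\eps/L .
\end{equation}
\end{theorem}

\begin{proof}
Let $C_0=C_1L_0$ and $T=\lfloor LD/(C_0\eps^2)\rfloor$, and choose $T'\ge144R^2(N+3)TK/\delta$. Note that $M\ge L_0$ and $T'\ge2K$.

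We first check the assumptions for \eqref{eq:instance}. By \eqref{eq:Fbounds}, $\nabla f$ has Lipschitz constant $\eps L_0/s=L$, and $f(0)-f_*\le s\eps C_1T\le D$. The matrix $J$ has full row rank, and its singular values are $\sigma\sqrt{\omega_j/M}\in[\sigma,\kappa\sigma]$. Assumption~\ref{as:sgc} holds for every $\tau\ge1$ because $n=1$.

An $\eps$-stationary point satisfies condition (a) of Lemma~\ref{lem:end}. Since $\|c(x)\|\ge\sigma s\|(I-P_0)z\|$, a point satisfying \eqref{eq:kkt} satisfies condition (b).

Fix the seed of the algorithm and use the coupling of Lemma~\ref{lem:simulate}. The matrix $\bW$ has $N+3$ eigenspaces, each of dimension $T'$. Let $\mathcal K$ be spanned by the projections of $\xi_0,\dots,\xi_{K-1}$ onto these eigenspaces. Then $\mathcal K$ is $\bW$-invariant, and it is the direct sum of one uniformly random $K$-dimensional subspace of each eigenspace. Its projector thus satisfies $\E\,\Pi_{\mathcal K}=(K/T')I$, and
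\[
\E\|\Pi\,\Pi_{\mathcal K}\|_F^2=\E\operatorname{tr}(\Pi\,\Pi_{\mathcal K})=\frac{(N+3)TK}{T'}\le\frac\delta{144R^2}.
\]
By Markov's inequality, \eqref{eq:angle} holds with probability at least $1-\delta$.

On this event, Lemmas~\ref{lem:progress} and~\ref{lem:simulate} give $z_k\in\mathcal E_k+\mathcal K$ for all $k<K$, by induction. Each of these queries has $\|z_k\|\ge2R$ or $V_T<\frac12$. By Lemma~\ref{lem:end}, none satisfies (a) or (b). Averaging over the seed and applying Fubini's theorem gives a fixed $Q$ for which this conclusion holds with probability at least $1-\delta$.

Finally, $K=T(N+1)$ is at least the stated number, because
\[
T\ge\frac{LD}{2C_0\eps^2},\qquad
N+1\ge\max\Big\{1,\frac{\log M}{2\gamma}\Big\}\ge\frac13\Big(1+\frac1\gamma\log\frac{\mu\sigma^2}L\Big). \qedhere
\]
\end{proof}

Replacing $\eps$ by a constant multiple gives the same order for $O(\eps)$-approximate KKT points.

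\begin{remark}\label{rem:split}
The restriction to one value of $\mu$ is necessary. Penalty gradients for two values of $\mu$ at the same point determine $\nabla f(x)$ and $J^\top c(x)$. For $n=1$, affine $c$, and smooth $f$ that is bounded below, the method of \cite{ZL} finds an $O(\eps)$-approximate KKT point in $O(\eps^{-2})$ iterations; see also \cite[Section 1.4]{LLX}. If one stores $J^\top\lambda$ in place of the multiplier $\lambda$, each of its iterations uses only those two vectors.
\end{remark}

\begin{remark}
The objective in \eqref{eq:instance} grows quadratically, so its gradient is not globally bounded. However, the set $\{\phi\le\phi(0)\}$ lies in the ball of radius $\sqrt{2L_0D/L}$ about the origin, which is independent of $\eps$ and $\mu$. Descent methods on this problem therefore satisfy the compactness assumption of \cite{YW} uniformly.
\end{remark}

\subsection{A Matching Upper Bound}

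Let $\mu=1/\eps$, suppose that Assumptions~\ref{as:smooth}--\ref{as:sgc} hold, and run Algorithm~\ref{alg} with
\begin{equation}\label{eq:params}
\begin{gathered}
\Gamma=\frac{16\sqrt{LD}}\sigma,\qquad \bar L=L+L_c\Gamma,\qquad \Delta=\frac{\eps}{33\sqrt{\bar L}},\qquad K=\Big\lceil\frac D{\Delta^2}\Big\rceil,\qquad b=\lceil25\tau\rceil,\\
q=\frac{\kappa-1}{\kappa+1},\qquad \eta=\frac4{\mu\sigma^2(\kappa+1)^2},\qquad N=\Big\lceil\frac1\gamma\log\frac1\eps\Big\rceil .
\end{gathered}
\end{equation}
In this subsection, the constants in $O(\cdot)$ depend only on $L,L_c,D,\sigma,\kappa,\bar c$, and $\tO(\cdot)$ also hides fixed powers of $\log(1/\eps)$. We take $\eps$ small in terms of the same six quantities. In particular, $\Gamma\eps\le\bar c$ and $4\bar L\le\mu\sigma^2$.

Call $x$ \emph{regular} if $\|c(x)\|\le\Gamma\eps$. At a regular point, the nonzero eigenvalues of $B$ lie in $[\mu\sigma^2,\mu\kappa^2\sigma^2]$. Hence
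\begin{equation}\label{eq:norms}
\bar LI\preceq H\preceq\mu\kappa^2\sigma^2I,\qquad \|Pg\|\le\sqrt{\bar L}\,\|g\|_*,\qquad \|g\|=O(\eps^{-1/2})\|g\|_* .
\end{equation}
We begin with the accuracy of the local model.

\begin{lemma}\label{lem:model}
For all $x$ and $p$,
\begin{equation}\label{eq:general}
\phi(x+p)\le\phi(x)+\nabla\phi(x)^\top p+\tfrac34p^\top Bp+\tfrac12\big(L+\mu L_c\|c(x)\|+\mu L_c^2\|p\|^2\big)\|p\|^2 .
\end{equation}
If $x$ is regular and $\|p\|=O(\eps)$, then
\begin{gather}
\phi(x+p)\le\phi(x)+\nabla\phi(x)^\top p+\|p\|_H^2,\label{eq:descent}\\
\|\nabla\phi_i(x+p)-\nabla\phi_i(x)-Bp\|=O(\|p\|)\quad\text{for every }i.\label{eq:diff}
\end{gather}
In particular, at a regular point, $\|\widetilde B(v)-Bv\|=O(\|v\|)$ for all $v$.
\end{lemma}

\begin{proof}
Write $J=J(x)$ and $c(x+p)=c(x)+Jp+r$, where $\|r\|\le\frac12L_c\|p\|^2$. Expand $\frac\mu2\|c(x+p)\|^2$ and use $\|Jp+r\|^2\le\frac32\|Jp\|^2+3\|r\|^2$. Together with the smoothness of $f$, this gives \eqref{eq:general}.

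If $x$ is regular and $\|p\|=O(\eps)$, the parenthesis in \eqref{eq:general} is at most $\bar L+O(\eps)\le2\bar L$. Since $\bar L\|p\|^2\le\bar L\|Pp\|^2+\frac14p^\top Bp$, we obtain \eqref{eq:descent}.

The vector in \eqref{eq:diff} equals
\[
\nabla f_i(x+p)-\nabla f_i(x)+\mu\big(J(x+p)-J\big)^\top c(x+p)+\mu J^\top r .
\]
Its norm is $O(\|p\|)$, because $\mu\|c(x+p)\|$ and $\mu\|p\|$ are $O(1)$.
\end{proof}

The error in $\widetilde B$ is smaller than the nonzero eigenvalues of $B$ by a factor of order $\eps$. The next lemma shows that the recursion tolerates this error.

\begin{lemma}\label{lem:hb}
There is a scalar $\theta=\tO(\eps)$ such that, at every regular point $x$ and for all $v,g$,
\[
\big\|\HB_x(v,g)-(Pv+B^+g+\theta Pg)\big\|=\tO(\eps)\big(\|v\|+\eps\|g\|\big).
\]
\end{lemma}

\begin{proof}
Define polynomials by $\psi_{-1}=0$, $\psi_0=1$ and
\[
\psi_{j+1}(\omega)=(1+q^2-\eta\omega)\psi_j(\omega)-q^2\psi_{j-1}(\omega).
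\]
Then $\psi_j(\omega)=\sum_{l=0}^j\zeta_1^l\zeta_2^{j-l}$, where $\zeta_1,\zeta_2$ are the roots of $\zeta^2-(1+q^2-\eta\omega)\zeta+q^2$. For a nonzero eigenvalue $\omega$ of $B$ we have $\eta\omega\in[(1-q)^2,(1+q)^2]$. Both roots then have modulus $q$, so $|\psi_j(\omega)|\le(j+1)q^j$. For $\omega=0$ the roots are $1$ and $q^2$, so $0\le\psi_j(0)\le j+1$.

Put $w^*=Pv+B^+g$, $r^j=\widetilde B(w^j)-Bw^j$ and $X=\|v\|+\eps\|g\|$. Then $Bw^*-g=-Pg$, and solving \eqref{eq:hb} gives
\[
w^j-w^*=(\psi_j-q^2\psi_{j-1})(B)(v-w^*)+\eta\sum_{l=0}^{j-1}\psi_l(0)\,Pg-\eta\sum_{l=0}^{j-1}\psi_{j-1-l}(B)\,r^l .
\]
Both $w^*$ and $v-w^*$ have norm $O(X)$, and $v-w^*$ lies in the range of $B$. For $j\le N$, the three terms on the right are therefore bounded by
\[
(2j+1)q^j\,O(X),\qquad O(\eps N^2)\|g\|,\qquad O(\eps N^2)\max_{l\le N}\|w^l\|,
\]
respectively. Since $\eps N^2\to0$, it follows that $\max_{l\le N}\|w^l\|=\tO(X)$.

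Now take $j=N$ and use $q^N\le\eps$. The first and third terms are $\tO(\eps)X$. The second is $\theta Pg$ with $\theta=\eta\sum_{l<N}\psi_l(0)$.
\end{proof}

\begin{lemma}\label{lem:step}
If $x_k$ is regular, then $p_k$ is well defined and
\[
\|p_k\|_H\le1.1\,\Delta,\qquad g_k^\top p_k\le-0.9\,\Delta\|g_k\|_* .
\]
\end{lemma}

\begin{proof}
Drop the index $k$ and assume $g\ne0$. Lemma~\ref{lem:hb} gives $\|v-Pg/\bar L\|=\tO(\eps)\|g\|$. By \eqref{eq:norms}, it follows that $\|v\|+\eps\|g\|=O(\|g\|_*)$. A second application of Lemma~\ref{lem:hb} gives
\[
w-H^{-1}g=P\big(v-Pg/\bar L+\theta g\big)+r,\qquad \|r\|=\tO(\eps)\|g\|_* .
\]
The first term lies in $\ker J$, where $H$ acts as $\bar LI$, so its $H$-norm is $\tO(\eps)\|g\|$. Applying \eqref{eq:norms} to both terms, we get
\[
\|w-H^{-1}g\|_H\le\vartheta\|g\|_*,\qquad\vartheta=\tO(\sqrt\eps).
\]
Hence $\|w\|_H\le(1+\vartheta)\|g\|_*$ and $g^\top w\ge(1-\vartheta)\|g\|_*^2>0$. Both claims follow from the definition of $p_k$.
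\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:sgc} hold, that $\mu=1/\eps$, and that $\eps$ is sufficiently small in terms of $L,L_c,D,\sigma,\kappa,\bar c$. With the parameters \eqref{eq:params}, Algorithm~\ref{alg} makes at most
\[
C\,\frac{\bar LD}{\eps^2}\Big(\tau+\frac1\gamma\log\frac1\eps\Big)
\]
calls to the penalty oracle, where $C$ is an absolute constant. With probability at least $5/8$, its output satisfies
\[
\|\nabla\phi(\hat x)\|\le\eps,\qquad\|c(\hat x)\|\le\frac{17\sqrt{LD}}\sigma\,\eps .
\]
\end{theorem}

\begin{proof}
Each iteration uses at most $b+2N+1$ calls, and the output uses at most $N+2$ more. This gives the stated count.

Let $\E_k$ denote expectation conditional on the history up to $x_k$, and put $e_k=g_k-\nabla\phi(x_k)$. The matrix $P$ and the norms are taken at $x_k$. By \eqref{eq:var},
\begin{equation}\label{eq:noise}
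\E_k\|e_k\|\le\tfrac15\|P\nabla\phi(x_k)\| .
\end{equation}
Define
\[
\mathcal S=\{x:\phi(x)-f_*\le32D\},\qquad
Y_k=\begin{cases}\|\nabla\phi(x_k)\|_*+\|e_k\|/\sqrt{\bar L},&x_k\text{ regular},\\ 32\Delta,&\text{otherwise}.\end{cases}
\]
We claim that, whenever $x_k\in\mathcal S$,
\begin{equation}\label{eq:drift}
\E_k\phi(x_{k+1})\le\phi(x_k)-\tfrac12\Delta\,\E_kY_k+2\Delta^2 .
\end{equation}

Suppose first that $x_k$ is regular. By \eqref{eq:norms} and \eqref{eq:noise},
\[
\E_k\|e_k\|_*\le\E_k\|e_k\|/\sqrt{\bar L}\le\tfrac15\|\nabla\phi(x_k)\|_* .
\]
Jensen's inequality gives $\E_k\|g_k\|_*\ge\|\nabla\phi(x_k)\|_*$. Lemma~\ref{lem:step} then yields
\[
\E_k[\nabla\phi(x_k)^\top p_k]\le-0.9\Delta\,\E_k\|g_k\|_*+1.1\Delta\,\E_k\|e_k\|_*\le-0.68\,\Delta\|\nabla\phi(x_k)\|_* .
\]
Since $\E_kY_k\le1.2\|\nabla\phi(x_k)\|_*$ and $\|p_k\|=O(\eps)$, inequality \eqref{eq:descent} gives \eqref{eq:drift}.

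Suppose next that $x_k\in\mathcal S$ is not regular. Membership in $\mathcal S$ implies
\[
\|\nabla f(x_k)\|\le\sqrt{2L(f(x_k)-f_*)}\le8\sqrt{LD},\qquad\|c(x_k)\|\le8\sqrt{D\eps}\le\bar c .
\]
Assumption~\ref{as:licq} therefore applies, and $\|\nabla\phi(x_k)\|\ge\sigma\Gamma-8\sqrt{LD}=8\sqrt{LD}$. Also,
\[
\nabla\phi(x_k)^\top p_k\le-\eps^{3/2}\big(\|\nabla\phi(x_k)\|-2\|e_k\|\big),
\]
including when $g_k=0$. By \eqref{eq:general} and \eqref{eq:noise},
\[
\E_k\phi(x_{k+1})\le\phi(x_k)-\tfrac{24}5\sqrt{LD}\,\eps^{3/2}+O(\eps^2).
\]
This implies \eqref{eq:drift} for small $\eps$, because $\Delta^2=O(\eps^2)$.

Let $k^*$ be the first index with $x_k\notin\mathcal S$. Summing \eqref{eq:drift} up to $k^*\wedge K$ and using $\phi(x_0)=f(x_0)$, we obtain
\[
\E\big[\phi(x_{k^*\wedge K})-f_*\big]+\frac\Delta2\,\E\sum_{k<k^*\wedge K}Y_k\le D+2K\Delta^2\le4D .
\]
Both terms on the left are nonnegative. Hence $\Pr(k^*\le K)\le\frac18$ and $\E[Y_{\hat k}\mathbf 1\{\hat k<k^*\}]\le8\Delta$. By Markov's inequality, $Y_{\hat k}<32\Delta$ with probability at least $1-\frac18-\frac14=\frac58$.

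On this event $x=x_{\hat k}$ is regular. Write $g=g_{\hat k}$, $e=e_{\hat k}$ and $w=\HB_x(0,g)$. We have $\|g\|_*\le Y_{\hat k}=O(\eps)$, so $\|g\|=O(\sqrt\eps)$. Lemma~\ref{lem:hb} gives
\[
\|w\|=\tO(\eps^{3/2}),\qquad\|Bw-(I-P)g\|=\tO(\eps^{3/2}).
\]
Averaging \eqref{eq:diff} over $i$, we conclude that
\[
\|\nabla\phi(x-w)\|\le\|P\nabla\phi(x)-(I-P)e\|+\tO(\eps^{3/2})\le\sqrt{\bar L}\,Y_{\hat k}+\tO(\eps^{3/2})\le\eps .
\]
Finally, $\|c(x-w)\|\le\Gamma\eps+\tO(\eps^{3/2})\le17\sqrt{LD}\,\eps/\sigma$.
\end{proof}

With the multiplier $\lambda=\mu c(\hat x)$, the output is thus an $O(\eps)$-approximate KKT point. The two theorems together determine the complexity.

\begin{corollary}\label{cor:tight}
Fix $L,D,\sigma,\bar c>0$, $L_c\ge0$, $\kappa>1$ and $\tau\ge1$, and let $\mu=1/\eps$. Let $\mathcal C(\eps)$ be the least number of calls to the penalty oracle with which a randomized algorithm can return an $\eps$-stationary point with probability at least $\frac12$ on every problem, of any dimension, satisfying Assumptions~\ref{as:smooth}--\ref{as:sgc}. There is an absolute constant $C$ such that, for all sufficiently small $\eps$,
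\[
\frac1C\,\frac{LD}{\gamma\,\eps^2}\log\frac1\eps\ \le\ \mathcal C(\eps)\ \le\ C\,\frac{\big(L+L_c\sqrt{LD}/\sigma\big)D}{\gamma\,\eps^2}\log\frac1\eps .
\]
\end{corollary}

\begin{proof}
For small $\eps$ we have $\log(\mu\sigma^2/L)\ge\frac12\log(1/\eps)$ and $\tau\le\gamma^{-1}\log(1/\eps)$. Apply Theorem~\ref{thm:lower} with $\delta=\frac14$, and Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Lower Bound for Cauchy Steps}

Inequality \eqref{eq:var} limits the size of the noise but not its direction. Noise normal to the constraints makes the denominator in \eqref{eq:cauchy} of order $\mu\|g_k\|^2$, which shortens the step. We show that no choice of radii avoids this.

\begin{theorem}\label{thm:cauchy}
Fix $L,D,\sigma>0$ and $\tau>1$. For all sufficiently small $\eps$ and $\mu=1/\eps$, there is a problem in $\R^4$ with three affine constraints and $n=O(1/\eps)$ that satisfies Assumptions~\ref{as:smooth}--\ref{as:sgc} and has the following property. For every Cauchy-step method and every $K$,
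\[
\Pr\Big(\min_{k\le K}\min_\lambda\|\nabla f(x_k)+J^\top\lambda\|\le\eps\Big)\le12288\,\frac{\tau}{\tau-1}\,\frac{K\eps^3}{\sigma^2D}.
\]
\end{theorem}

\begin{proof}
Write $x=(t,y)\in\R\times\R^3$, and set
\[
x_0=0,\qquad c(x)=\sigma y,\qquad f(x)=-D\tanh(4\eps t/D),\qquad w(t)=-\partial_tf=4\eps\sech^2(4\eps t/D).
\]
Then $f(0)-f_*=D$ and $|w'|\le8\eps w/D$. For $0\le t\le D/(4\eps)$ and every $\lambda$, we have $\|\nabla f+J^\top\lambda\|\ge w(t)>\eps$.

Let $\nu=\lceil2(\mu\sigma^2)^{1/3}\rceil$. Divide $[-1,1]^3$ into $\nu^3$ equal cubes, and index the components by the centers $\xi$ of these cubes. Fix a smooth function $\varrho$ with compactly supported derivative such that $|\varrho|\le2$, $|\varrho'|\le1$, and $\varrho(r)=r$ on $[-1,1]$. Define
\[
f_\xi(x)=f(x)+\theta\,w(t)\sum_{j=1}^3\xi_j\varrho(y_j),\qquad\theta=\tfrac12\sqrt{\tau-1}.
\]
By symmetry these functions average to $f$. Their Hessians are uniformly $O(\eps)$, so they are $L$-smooth for small $\eps$. Moreover, for small $\eps$,
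\[
\|\nabla f_\xi-\nabla f\|^2\le\theta^2\big(3w^2+36(w')^2\big)\le(\tau-1)w^2,
\]
which gives \eqref{eq:var}.

For small $\eps$, the gradient $\nabla\phi_\xi=(g_t,g_y)$ satisfies
\[
-2w\le g_t\le0,\qquad g_y=\mu\sigma^2y+\theta w\,\big(\xi_j\varrho'(y_j)\big)_{j=1}^3 .
\]
Fix $x$, draw $\xi$ uniformly, and put $Z=\|g_y\|/(\theta w)$. If $y\notin[-1,1]^3$, then $\|g_y\|\ge\mu\sigma^2-\theta w$, so $Z\ge1$. If $y\in[-1,1]^3$, then $Z$ is the distance from $\xi$ to a fixed point, so $\Pr(Z\le r)\le(r+1/\nu)^3$. In both cases $\Pr(Z\le r)\le8r^3$ for $r\ge1/\nu$. Consequently,
\[
\Pr(Z\le1/\nu)\le\frac1{\mu\sigma^2},\qquad
\E\big[Z^{-2}\mathbf 1\{Z>1/\nu\}\big]\le\int_0^\infty\frac2{r^3}\min\{8r^3,1\}\,dr=12 .
\]

By \eqref{eq:cauchy}, we have both $a_k\le2$ and $a_k\le2\big(1+4/(\theta Z)^2\big)/(\mu\sigma^2)$. Since the index $i_k$ is independent of $x_k$,
\[
\E\,a_k\le\frac2{\mu\sigma^2}\Big(2+\frac{48}{\theta^2}\Big)\le\frac{384\,\tau\eps}{(\tau-1)\sigma^2}.
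\]
Finally, $0\le t_{k+1}-t_k\le8\eps a_k$. The event in the theorem therefore requires $t_K>D/(4\eps)$, and Markov's inequality gives the stated bound.
\end{proof}

The exponent $3$ is optimal within this class when $c$ is affine. Let $L_\phi=1+L+\mu\kappa^2\sigma^2$. The constant step $a=1/(\tau L_\phi)$ satisfies \eqref{eq:cauchy}. As in \cite{VBS}, smoothness and Assumption~\ref{as:sgc} with $\lambda=\mu c(x_k)$ give
\[
\E_k\phi(x_{k+1})\le\phi(x_k)-\frac a2\|\nabla\phi(x_k)\|^2 .
\]
Hence $\min_{k<K}\E\|\nabla\phi(x_k)\|^2\le\eps^2$ once $K\ge2\tau L_\phi D/\eps^2=O(\eps^{-3})$.

\section{Conclusion}

Under smoothness, a feasible start, a uniform constraint qualification with $\kappa>1$, and strong growth of the Lagrangian, the dimension-free complexity of finding an $\eps$-stationary point through the penalty oracle with $\mu=1/\eps$ is $\Theta(\eps^{-2}\log(1/\eps))$. The bound $O(\eps^{-4}\log(1/\eps))$ of \cite{YW} can thus be improved by a factor of $\eps^{-2}$ with this oracle, and by no more. When $\tau>1$, single-sample Cauchy steps cannot do better than $\eps^{-3}$. The remaining logarithm is the cost of observing $\nabla f$ and $J^\top c$ only through one fixed combination, and it is present even without noise.

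Two questions remain open. For nonlinear constraints, we do not know whether the logarithm must also multiply the curvature term $L_c\sqrt{LD}/\sigma$. We also do not know whether a ratio test can attain the optimal order without the problem constants that Algorithm~\ref{alg} uses.

\end{document}
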